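# How local is the regret lower bound for communicating Markov decision processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret lower bound of Boone and Maillard has one constraint per confusing model. They propose to approximate it with local models, which modify few state-action pairs or favor a policy close to an optimal one. We determine the worst-case accuracy of both restrictions up to universal constants. Let $D$ be the diameter, $m$ the number of non-optimal pairs, and $n$ the number of states left after contracting the optimal pairs. Modifying $n$ pairs recovers the bound exactly. Modifying $k<n$ pairs loses a factor $n/k$ and an additive term $Dm/\log(k+1)$, and explicit examples show that both losses are unavoidable. Immediate neighbors of optimal policies recover the bound exactly when transition supports are known. In general they lose a constant factor and an additive term $Dm$, and the latter persists when policies may change in all states but three. All our examples have the 1-local policy improvement property.

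## 1 Introduction

This paper measures how much of the instance dependent regret lower bound for communicating Markov decision processes (MDPs) can be obtained from local modifications of the environment.

**Local changes of measure.** A regret lower bound is obtained by listing the environments that a learner must rule out. In bandits, it is enough to change one arm at a time (Lai and Robbins, 1985). In ergodic MDPs, it is enough to change one pair at a time (Burnetas and Katehakis, 1997). For communicating MDPs, Boone and Maillard (2025) prove an asymptotic lower bound $K(M)\log T$, where $K(M)$ is the value of a program with one constraint per **confusing model**. Boone (2025) gives a matching algorithm.

Because this program is hard in general, Boone and Maillard (2025, Section 7) propose to build confusing models by modifying a few pairs, and only for policies close to an optimal one. They give no error bound. They suggest that the **local policy improvement** property of Saber et al. (2024) plays an important role in this approximation, and leave its study open.

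**Contribution.** Let $K^{\rm pair}_k$ be the bound obtained from confusing models that modify at most $k$ pairs. Let $K^{\rm pol}_k$ be the bound obtained from policies within distance $k$ of an optimal one. We prove that $K^{\rm pair}_n=K$ and that, for a universal constant $C$ and all $k<n$,

$$K\le C\Big(\frac nk K^{\rm pair}_k+\frac{Dm}{\log(k+1)}\Big),\qquad K\le C\big(K^{\rm pol}_1+Dm\big).$$

Three constructions show that these inequalities cannot be improved.

1. In the first, $K^{\rm pair}_{n-1}$ stays bounded as $D\to\infty$, while $K$ is of order at least $Dm/\log n$. The ratio is therefore unbounded, already with three states.
2. In the second, the factor $n/k$ is necessary.
3. In the third, the term $Dm$ remains necessary for $K^{\rm pol}_k$ with only $k+3$ states.

All three satisfy local policy improvement with the same radius as ergodic MDPs, so this property does not control the error.

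**Previous work on restricted lower bounds.** Programs of this kind go back to Graves and Lai (1997). The case $n=1$ of our exactness result is the decoupling of Burnetas and Katehakis (1997), as extended by Boone and Maillard (2025). Tranos and Proutiere (2021) decouple the bound along the cycles of a deterministic MDP whose cycles are disjoint, and our second example is of their type. In the episodic setting, Tirinzoni et al. (2021) derive the analogous program. The closest earlier separation we know is due to Dann et al. (2021, Appendix E), who argue on an episodic example that a restricted linear program loses a factor proportional to the number of pairs. Our first separation is unbounded on a fixed pair space, holds at every level $k$, and is matched by a guarantee for all communicating models.

**Related techniques.** We use a transportation inequality in the style of Talebi and Maillard (2018) and a total variance argument in the style of Azar et al. (2013). Our reference measure comes from the analytic center of a polytope, and plays the role of the optimal design of Kiefer and Wolfowitz (1960). The second case of Lemma 7 is the policy improvement argument of Burnetas and Katehakis (1997), also used by Al Marjani and Proutiere (2021).

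**Outline of the paper.** Section 2 fixes the setting and Section 3 presents the ideas informally. Section 4 proves the guarantees and Section 5 builds the matching examples. The appendix proves the inequalities on divergences that we need.

## 2 Preliminaries: Local bounds and potentials

**General notations.** We write $\mathrm{sp}(f)=\max f-\min f$. For a distribution $P$, we write $Pf$ and $\mathrm{Var}_P(f)$ for the mean and variance of $f$.

### 2.1 The regret lower bound

A model $M$ has finitely many states and a finite set $\mathcal X$ of state-action pairs. A pair $x$ is played at the state $s_x$. It yields a Bernoulli reward of mean $r(x)\in[0,1]$ and an independent next state of law $p(x)$. The **diameter** $D$ is the maximum, over two distinct states, of the minimal expected number of steps from one to the other, with $D=1$ if there is a single state. The model is **communicating** if $D<\infty$. Unless stated otherwise, the ambient class consists of all communicating models on $\mathcal X$.

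Fix a communicating $M$, with optimal gain $g=g^*(M)$. A pair is **optimal** if it is recurrent under some gain optimal stationary policy. Optimal pairs form disjoint communicating components, and merging each component into one state gives the **minor** of $M$. We write $n$ for the number of states of the minor and $m$ for the number of non-optimal pairs.

For a function $u$ on states, let

$$\Delta_u(x):=g+u(s_x)-r(x)-p(x)u.$$

A measure $\mu\in\mathbb R_+^{\mathcal X}$ is **invariant** if $\sum_x\mu(x)(p(x)u-u(s_x))=0$ for all $u$. Its **cost** $\sum_x\mu(x)\Delta_u(x)$ then does not depend on $u$. When $u$ is the optimal bias, the $\Delta_u(x)$ are the Bellman gaps.

Let $\mathrm{KL}_x(M\|M^\dagger)$ be the sum of the reward and transition divergences at $x$, and let $I_\mu(M^\dagger):=\sum_x\mu(x)\mathrm{KL}_x(M\|M^\dagger)$. A model $M^\dagger$ is **confusing** if these divergences are finite, vanish on optimal pairs, and $g^*(M^\dagger)>g$.

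This agrees with the definition of Boone and Maillard, whose last requirement is that the two models share no gain optimal policy. Indeed, under the first two requirements, the recurrent classes of a gain optimal policy of $M$ are unchanged in $M^\dagger$ and are still reached from everywhere. That policy thus has gain $g$ in $M^\dagger$.

For a family $\mathcal C$ of confusing models, an invariant $\mu$ is **feasible** if $I_\mu\ge1$ on $\mathcal C$. Let $K[\mathcal C]$ be the infimum cost of a feasible measure, and let $K$ be its value when $\mathcal C$ contains all confusing models. Boone and Maillard (2025) prove that a **consistent** learner, whose expected regret is $o(T^\epsilon)$ on every model of the class for every $\epsilon>0$, satisfies $\liminf_T\mathrm{Reg}(T;M)/\log T\ge K$.

### 2.2 Two families of local bounds

Let $\mathcal V_\star(k)$ be the set of deterministic policies that differ in at most $k$ states from some deterministic gain optimal policy of $M$.

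**Definition (Local bounds).** The bound $K_k^{\rm pair}$ is $K[\mathcal C]$ for the confusing models that differ from $M$ on at most $k$ pairs. The bound $K_k^{\rm pol}$ is $K[\mathcal C]$ for the confusing models in which some policy of $\mathcal V_\star(k)$ has gain above $g$ from some initial state.

Both are at most $K$. One initial state is exactly what a policy needs to witness $g^*(M^\dagger)>g$. Requiring all initial states would lower $K^{\rm pol}_k$, so our negative results also hold under that convention.

The model has the **1-local policy improvement** property if every deterministic policy that is not gain optimal can be changed at one state so that its gain increases somewhere and decreases nowhere.

### 2.3 Potentials and patches

We use two standard facts about a communicating model (Puterman, 1994, Chapters 8 and 9). First, the Bellman equation has a solution and a deterministic gain optimal policy exists. Second, the optimal gain is at most $\gamma$ if and only if some $u$ satisfies $r(x)+p(x)u\le\gamma+u(s_x)$ for all $x$.

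If $\gamma\le1$, such a $u$ satisfies $u(s_x)\ge p(x)u-1$. Following a fastest policy between two states then gives $\mathrm{sp}(u)\le D$. We call $u$ a **potential** if $\Delta_u\ge0$ on all pairs.

A **version** $v=(r(v),p(v))$ of a non-optimal pair $x$ is an alternative law for $x$ such that the divergence $\kappa(v)$ from $x$ to $v$ is finite. We define $\Delta_u(v)$ by the same formula as $\Delta_u(x)$. A **patch** $V$ is a finite set of versions, and $I_\mu(V)$ is the sum of $\mu(x)\kappa(v)$ over its elements.

The model $M+V$ offers these versions as additional actions. The patch is **profitable** if $g^*(M+V)>g$. Equivalently, every potential $u$ of $M$ has $\Delta_u(v)<0$ for some $v\in V$.

**Lemma 1.** *The modified pairs of a confusing model form a profitable patch. Conversely, given a profitable patch, substituting some of its versions for their originals produces a confusing model.*

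*Proof.* For the first claim, $M+V$ contains every action of the confusing model. For the second, substitute the versions played by a deterministic gain optimal policy of $M+V$. ∎

**Lemma 2.** *The following hold.*

1. *The difference of two potentials is constant on each optimal component.*
2. *There are a potential $\bar u$ and an invariant measure $\bar\mu$ of cost $m$ such that, with $\bar\Delta:=\Delta_{\bar u}$, we have $\bar\mu(x)\bar\Delta(x)=1$ for every non-optimal $x$.*

*Proof.* Consider the linear program that maximizes the mean reward over invariant probability measures. Its solutions are those of zero cost, and its dual solutions are the potentials.

The supports of the primal solutions cover exactly the optimal pairs. Indeed, stationary laws of gain optimal policies have zero cost. Conversely, if $\nu$ has zero cost, play proportionally to $\nu$ at the states it charges and uniformly elsewhere. This policy is gain optimal, and its recurrent pairs are the support of $\nu$.

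By complementary slackness, $\Delta_u=0$ on optimal pairs for every potential $u$. The difference $w$ of two potentials thus satisfies $p(x)w=w(s_x)$ on these pairs, and the maximum principle gives (1).

By strict complementarity (Goldman and Tucker, 1956), some potential has $\Delta_u>0$ on all non-optimal pairs. Potentials form a compact set modulo constants, so some potential $\bar u$ maximizes $\sum_{x\text{ non-optimal}}\log\Delta_u(x)$. Let $\bar\mu=1/\bar\Delta$ on non-optimal pairs. On optimal pairs, let $\bar\mu(x)\ge0$ be the Lagrange multiplier of the affine constraint $\Delta_u(x)\ge0$. The first order condition says that $\bar\mu$ is invariant. Its cost is $\sum_x\bar\mu(x)\bar\Delta(x)=m$. ∎

## 3 Main ideas: Amplification, saturation and leaks

This section is informal and is not used in the proofs.

**Amplification.** Suppose that a cycle of $n$ pairs falls short of optimality by $\gamma$ per step. Raising all its rewards by $\gamma$ costs a divergence of order $n\gamma^2$. Raising only $k$ of them by $n\gamma/k$ has the same effect and costs $n/k$ times more.

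**Saturation.** Amplification needs room. Consider a transition of probability about $1/D$ into a bad state that takes $D$ steps to leave. It can be made rarer for a divergence of order $1/D$, but its probability cannot become negative. If a route has $k+1$ such hazards, each enough to spoil it, then no cheap modification of $k$ pairs makes it attractive. However, dividing such a probability by $e^\Lambda$ costs about $\Lambda/D$. A modification with that budget therefore leaves exponentially small, but positive, room for amplification. This is the source of $\log(k+1)$.

**Leaks.** A confusing model may create a transition that does not exist in $M$. Exploiting it may require walking to the far end of the state space, against the direction of every optimal policy. One modified pair can thus call for a very distant policy.

## 4 Guarantees for the local bounds

**Theorem 1 (Pair-wise locality).** *If $k\ge n$, then $K^{\rm pair}_k=K$. There is a universal constant $C$ such that, if $1\le k<n$,*

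$$K\le C\Big(\frac nkK^{\rm pair}_k+\frac{Dm}{\log(k+1)}\Big).$$

**Theorem 2 (Policy-wise locality).** *We have $K\le128K_1^{\rm pol}+10^4Dm$. If the ambient class is replaced by any class whose models share their transition supports, then $K^{\rm pol}_1=K$.*

The last statement is not an efficient algorithm. Gain optimal policies are often very free on transient states, so $\mathcal V_\star(1)$ can be exponentially large.

**Outline of the section.** Section 4.1 reduces every patch to $n$ versions, and Section 4.2 reduces small patches to $k$ versions. Section 4.3 handles the few versions that are not small. Section 4.4 treats policies, and Section 4.5 combines these results.

### 4.1 Exactness: The minor bounds the size of patches

**Lemma 3.** *Every profitable patch contains a profitable patch of at most $n$ versions.*

*Proof.* By Lemma 2, the potentials that vanish at a fixed state lie in an affine space of dimension $n-1$. For each version $v$, those satisfying $\Delta_u(v)\ge0$ form a convex set. These sets have empty intersection. By Helly's theorem, some subfamily of at most $n$ of them already has empty intersection. ∎

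### 4.2 Amplification: Concentrating a small patch on few pairs

**Lemma 4.** *Let $B=M+W$ have optimal gain $g$, and let $u$ and $\nu$ be a potential and an invariant measure of $B$. If $\xi\in[0,1-g]$ and $\Delta_{u'}\ge-\xi$ on the pairs of $B$, then*

$$\sum_x\nu(x)\mathrm{Var}_{p(x)}(u'-u)\le4D\sum_x\nu(x)(\Delta_u(x)+\xi).$$

*Proof.* Both functions have span at most $D$, so we may shift $w=u'-u$ into $[0,2D]$. Using invariance twice, the left side equals

$$\sum_x\nu(x)\big(w(s_x)^2-(p(x)w)^2\big)\le4D\sum_x\nu(x)\big(w(s_x)-p(x)w\big)_+=4D\sum_x\nu(x)\big(p(x)w-w(s_x)\big)_+.$$

Finally, $p(x)w-w(s_x)=\Delta_u(x)-\Delta_{u'}(x)\le\Delta_u(x)+\xi$. ∎

From now on, $\theta:=10^{-4}$.

**Proposition 5.** *Let $1\le k\le n$ and $\mu\in\mathbb R_+^{\mathcal X}$. Let $W$ be a patch that is not profitable, and let $u$ be a potential of $B=M+W$. Let $V$ contain one version, of divergence $\kappa_x$, for each pair $x$ of a set $P$ with $|P|\le n$ and $\Delta_u>0$ on $P$. Assume that $W\cup V$ is profitable and that*

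$$\max_{x\in P}\frac{\kappa_x}{\Delta_u(x)}\le\frac\theta D,\qquad\sum_{x\in P}\frac{\kappa_x}{\Delta_u(x)}\le\frac{\theta k}D.\tag{1}$$

*Then there is a patch $V'$ of at most $k$ versions, with the same supports as their originals, such that $W\cup V'$ is profitable and $I_\mu(V')\le128\frac nkI_\mu(V)$.*

*Proof.* Let $\sigma_x^2:=r(x)(1-r(x))+\mathrm{Var}_{p(x)}(u)$.

**Step 1: Linearization.** Let $g+\xi>g$ be the optimal gain of $B+V$, and let $u'$ solve its Bellman equation. Then $\Delta_{u'}\ge-\xi$, with equality for some action at every state. Choose such actions, and replace those taken from $V$ by their originals. This gives a policy of $B$. Let $\nu$ be one of its stationary laws on pairs, and set

$$\Gamma:=\sum_x\nu(x)(\Delta_u(x)+\xi)=\sum_x\nu(x)(\Delta_{u'}(x)+\xi)>0.$$

Only replaced actions contribute to the last sum. If $x$ replaced $v$, then $\Delta_{u'}(x)+\xi=\Delta_{u'}(x)-\Delta_{u'}(v)$. This is the increase, from $x$ to $v$, of the mean of the reward plus $u'$ at the next state. That variable has span at most $2D$, so (A.2) gives

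$$\Gamma\le\sum_{x\in P}\nu(x)\Big[\sqrt{2\kappa_x}\Big(\sigma_x+\sqrt{\mathrm{Var}_{p(x)}(u'-u)}\Big)+2D\kappa_x\Big].$$

By (1), $\sum_P\nu(x)\kappa_x\le\theta\Gamma/D$. The Cauchy–Schwarz inequality and Lemma 4 then yield

$$\sum_{x\in P}\nu(x)\sigma_x\sqrt{2\kappa_x}\ge(1-\sqrt{8\theta}-2\theta)\Gamma\ge0.9\,\Gamma.$$

In particular $\nu$ charges $P$, so its cost is positive. Rescale $\nu$ to have cost $1$, and put

$$y_x:=\nu(x)\sigma_x^2,\qquad\ell_x:=\nu(x)\kappa_x,\qquad d_x:=\sqrt{2y_x\ell_x}.$$

We have shown that $\sum_Pd_x\ge0.9$. By (1) and Cauchy–Schwarz, $\sum_P\ell_x\le\theta/D$ and $\sum_P\sqrt{\ell_x}\le\sqrt{\theta k/D}$.

**Step 2: Discarding pairs with no room.** The pairs with $y_x<32D/k$ contribute at most $8\sqrt\theta$ to $\sum_Pd_x$. Those with $y_x<128Dd_x$ satisfy $d_x\le256D\ell_x$, so they contribute at most $256\theta$. Discard both kinds, and the pairs with $d_x=0$. The remaining set $P'$ satisfies

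$$\sum_{x\in P'}d_x\ge\frac12,\qquad\max\Big\{8d_x,\frac2k\Big\}\le\frac{y_x}{16D}\quad(x\in P').\tag{2}$$

**Step 3: Selecting $k$ pairs.** Let $\omega_x:=\mu(x)\kappa_x/d_x^2$. Let $J$ consist of the $\min\{k,|P'|\}$ pairs of $P'$ with smallest $\omega_x$. We choose numbers $(e_x)_{x\in J}$ such that

$$\sum_Je_x=2,\qquad0\le e_x\le\frac{y_x}{16D},\qquad\sum_J\omega_xe_x^2\le64\frac nkI_\mu(V).\tag{3}$$

If $\sum_Jd_x\ge1/4$, take $e_x=2d_x/\sum_Jd_{x'}\le8d_x$. Then (3) follows from (2).

Otherwise $|J|=k$ and $\sum_{P'\setminus J}d_x\ge1/4$. Take $e_x=2/k$ and let $\bar\omega=\max_J\omega_x$. Then $\sum_J\omega_xe_x^2\le4\bar\omega/k$, while $I_\mu(V)\ge\bar\omega\sum_{P'\setminus J}d_x^2\ge\bar\omega/(16n)$. So (3) holds again.

**Step 4: Tilting.** For $x\in J$, let $t_x:=e_x/y_x\le1/(16D)$, and define a version $v_x$ by

$$r(v_x):=r(x)+t_xr(x)(1-r(x)),\qquad p(s|v_x):=p(s|x)\big(1+t_x(u(s)-p(x)u)\big).$$

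Both likelihood ratios lie in $[15/16,17/16]$, so supports are preserved. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we have $\kappa(v_x)\le t_x^2\sigma_x^2$. Hence $\mu(x)\kappa(v_x)\le2\omega_xe_x^2$, and $V':=\{v_x:x\in J\}$ satisfies the announced bound.

Let now $u'$ be any potential of $B$. By Cauchy–Schwarz and Lemma 4 with $\xi=0$,

$$\begin{aligned}\sum_J\nu(x)\big(\Delta_{u'}(x)-\Delta_{u'}(v_x)\big)&=\sum_J\nu(x)t_x\big(\sigma_x^2+\mathrm{Cov}_{p(x)}(u,u'-u)\big)\\&\ge2-\Big(4D\sum_Jt_xe_x\Big)^{1/2}\ge2-\sqrt{1/2}>1.\end{aligned}$$

As $\nu$ has cost $1$, we have $\sum_J\nu(x)\Delta_{u'}(x)\le1$. So $\Delta_{u'}(v_x)<0$ for some $x$, and $W\cup V'$ is profitable. ∎

### 4.3 Saturation: Gaps shrink at most exponentially

**Proposition 6.** *Let $\Lambda\ge1$. Let $W$ be a patch in which each version $v$ of a pair $x$ has $\kappa(v)\le\Lambda\bar\Delta(x)/D$. There is a patch $W^+$ on the same pairs, with $I_\mu(W^+)\le6I_\mu(W)$ for all $\mu$, such that one of the following holds:*

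1. *$W\cup W^+$ is profitable;*
2. *$M+W$ has optimal gain $g$ and a potential $u$ with $\Delta_u\ge e^{-8\Lambda}\bar\Delta$ on $\mathcal X$.*

*Proof.* Apply Lemma A.2 with $z=2\Lambda$ to the reward law and to the transition law of each $v\in W$. This gives a version $v^+$ with $\kappa(v^+)\le6\kappa(v)$. Let $W^+$ collect these versions and let $\eta=\frac12e^{-2\Lambda-1}$.

Assume that $W\cup W^+$ is not profitable, and let $u^+$ be a potential of $M+(W\cup W^+)$. For a version $v\in W$ of $x$, (A.3) gives

$$\Delta_{u^+}(v)\ge(1-\eta)\Delta_{u^+}(v^+)+\eta\Big(\Delta_{u^+}(x)-\frac{D\kappa(v)}{2\Lambda}\Big).$$

Both $\Delta_{u^+}(v)$ and $\Delta_{u^+}(v^+)$ are non-negative. Therefore, for every $\gamma\in[0,\eta]$,

$$\Delta_{u^+}(v)\ge\gamma\big(\Delta_{u^+}(x)-\bar\Delta(x)/2\big).\tag{4}$$

Shift $w=\bar u-u^+$ into $[0,2D]$. With $\tau:=D/(2\Lambda)$, define

$$u:=u^+-\eta\tau e^{-w/\tau},\qquad\gamma_x:=\eta e^{-w(s_x)/\tau}\in[e^{-8\Lambda},\eta].$$

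Let $v$ be a version of $x$, or $x$ itself with $\kappa(v)=0$. Apply (A.1) to $p(x)$, $p(v)$ and $\phi=e^{-(w-w(s_x))/\tau}$. Since $p(x)w-w(s_x)=\Delta_{u^+}(x)-\bar\Delta(x)$, we get

$$\Delta_u(v)=\Delta_{u^+}(v)-\gamma_x\tau\big(1-p(v)\phi\big)\ge\Delta_{u^+}(v)-\gamma_x\big(\Delta_{u^+}(x)-\bar\Delta(x)+\tau\kappa(v)\big).$$

For $v=x$, this is at least $\gamma_x\bar\Delta(x)$. For $v\in W$, we have $\tau\kappa(v)\le\bar\Delta(x)/2$, so it is non-negative by (4). ∎

### 4.4 Policies: One switch suffices when there are no leaks

**Lemma 7.** *If a confusing model $M^\dagger$ has the same transition supports as $M$, then some policy of $\mathcal V_\star(1)$ has gain above $g$ in $M^\dagger$ from some state.*

*Proof.* Take deterministic gain optimal policies $\pi^*$ of $M$ and $\pi^\dagger$ of $M^\dagger$, with respective recurrent classes $C^*$ and $C^\dagger$. We build a policy $\pi$ that equals $\pi^*$ on $C^*$ and reaches $C^*$ from everywhere. Such a policy has gain $g$ in both models. At states not specified below, $\pi$ plays an action that can shorten the graph distance to the specified states.

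If $C^\dagger\cap C^*=\emptyset$, take a shortest path from $C^\dagger$ to $C^*$, starting at $s\in C^\dagger$. Let $\pi$ follow this path and equal $\pi^\dagger$ on $C^\dagger\setminus\{s\}$. Switching to $\pi^\dagger(s)$ at $s$ restores the class $C^\dagger$, whose gain in $M^\dagger$ exceeds $g$.

Otherwise, let $\pi=\pi^\dagger$ on $C^\dagger\setminus C^*$, and let $h$ be its bias in $M^\dagger$. Averaging under the stationary law of $\pi^\dagger$ on $C^\dagger$ shows that some $x=(s,\pi^\dagger(s))$ with $s\in C^\dagger$ has $r^\dagger(x)+p^\dagger(x)h>g+h(s)$. Pairs played by $\pi$ give equality, so $s\in C^*$. Thus $s$ is reached from everywhere, and it remains recurrent after switching to $x$. The switched policy has gain above $g$. ∎

### 4.5 Proofs of Theorems 1 and 2

By Lemmas 1 and 3, every confusing model yields another one that keeps at most $n$ of its modifications. This cannot increase $I_\mu$, so $K^{\rm pair}_n=K$. Lemma 7 gives the second statement of Theorem 2.

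For the inequalities, let $\mu_0$ be feasible for the local bound under consideration, and set

$$\mu:=\alpha\mu_0+\frac D\Lambda\bar\mu.$$

Its cost is $\alpha$ times that of $\mu_0$, plus $Dm/\Lambda$. We choose $\alpha$ and $\Lambda$ so that $\mu$ is feasible for $K$. If it is not, Lemmas 1 to 3 provide a profitable patch $V$, made of versions of at most $n$ distinct pairs, with

$$I_{\mu_0}(V)<\frac1\alpha,\qquad\sum_x\frac{\kappa_x}{\bar\Delta(x)}<\frac\Lambda D.\tag{5}$$

**Arbitrary $k\le n$.** Take $\Lambda=\theta$ and $\alpha=128n/k$. Apply Proposition 5 to $\mu_0$ with $W=\emptyset$ and $u=\bar u$. With Lemma 1, we obtain a confusing model with $I_{\mu_0}<1$ that modifies at most $k$ pairs and preserves supports. This contradicts feasibility for $K^{\rm pair}_k$, so

$$K\le128\frac nkK_k^{\rm pair}+10^4Dm.\tag{6}$$

By Lemma 7, such a model also contradicts feasibility for $K^{\rm pol}_1$. Taking $k=n$ proves Theorem 2.

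**Large $k<n$.** Let $j=\lfloor k/2\rfloor$ and assume that $\theta j\ge e^9$. Take $\Lambda=\frac19\log(\theta j)\ge1$ and $\alpha=128n/j$. Let $W\subseteq V$ contain the $j$ versions with largest $\kappa_x/\bar\Delta(x)$, or all of $V$ if it has fewer.

Apply Proposition 6. The patch $W\cup W^+$ concerns at most $k$ pairs and has $I_{\mu_0}<7/\alpha<1$, so it is not profitable. Hence $M+W$ has a potential $u$ with $\Delta_u\ge e^{-8\Lambda}\bar\Delta$. By (5) and the choice of $W$, the versions of $V\setminus W$ satisfy

$$\max_x\frac{\kappa_x}{\Delta_u(x)}\le\frac{\Lambda e^{8\Lambda}}{jD}\le\frac\theta D,\qquad\sum_x\frac{\kappa_x}{\Delta_u(x)}\le\frac{\Lambda e^{8\Lambda}}D\le\frac{\theta j}D.$$

Proposition 5 replaces them by a patch $V'$ of at most $j$ versions. Then $W\cup V'$ is profitable, concerns at most $k$ pairs, and has $I_{\mu_0}(W\cup V')\le\alpha I_{\mu_0}(V)<1$. This is again a contradiction, so

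$$K\le128\frac njK^{\rm pair}_k+\frac{9Dm}{\log(\theta j)}.$$

This proves Theorem 1 for $k$ above a universal threshold, and (6) proves it below that threshold. ∎

## 5 Matching examples

**Theorem 3 (Limits of locality).** *Let $k\ge1$. There are communicating models with the 1-local policy improvement property as follows.*

1. *For every integer $A\ge1$, models with $2k+1$ states, $n=k+1$, $m=2kA$ and arbitrarily large $D$, such that*
$$K^{\rm pair}_k\le4n^4m\qquad\text{and}\qquad K\ge\frac{Dm}{200\log(k+1)}.$$
2. *For every $n>k$, models with $m=n$, $D=n-1$ and arbitrarily large $K$, such that $K^{\rm pair}_k\le\frac{8k}nK$.*
3. *For every $m\ge4(k+1)$, models with $k+3$ states and arbitrarily large $D$, such that*
$$K_k^{\rm pol}\le(k+1)D+m\qquad\text{and}\qquad K\ge\frac{Dm}{20}.$$

**Discussion.** By (1), the threshold $n$ of Theorem 1 is exact. Its additive term also has the right order, even if $n/k$ is replaced by any function of the pair space. By (2), the factor $n/k$ has the right order, even if the additive term is replaced by any function of $D$, $m$ and $k$. By (3), no fixed radius $k$ improves the order of the additive term in Theorem 2.

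The proofs use the following consequence of Jensen's inequality. If $Q$ puts mass $\delta$ outside the support of $P$, then

$$\mathrm{KL}(P\|Q)\ge-\log(1-\delta)\ge\delta.\tag{7}$$

### 5.1 Example: A route with $k+1$ hazards

Let $b=2(k+1)$, $a=k^2b$ and $L\ge4a$. There are $k$ **plateau** states, $k$ **corridor** states $c_1,\dots,c_k$, and a **pit**. The pit has one action, of reward $0$. It moves to a uniform plateau state with probability $1/L$ and otherwise stays.

Every other pair has reward $1$ and a **hazard** $\lambda(x)$. It falls into the pit with probability $\lambda(x)/L$, and otherwise moves to its successor.

| State | Actions | Hazard | Successor |
|---|---|---|---|
| plateau | one *rest* action | $1$ | uniform plateau state |
| plateau | $A$ identical *gates* | $a$ | $c_1$ |
| $c_i$ | $A$ identical actions | $b$ | $c_{i+1}$, or a uniform plateau state if $i=k$ |

Resting forever has gain $1/2$. Let $u_0=-L/2$ at the pit and $u_0=0$ elsewhere. With $g=1/2$, we find $\Delta_{u_0}=0$ at the pit and $\Delta_{u_0}(x)=(\lambda(x)-1)/2$ elsewhere. So the optimal gain is $1/2$, and the optimal pairs are the rest actions and the pit action. They form one component, whence $n=k+1$ and $m=2kA$.

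A passage through a gate and the corridor avoids the pit with probability at least $1-(a+kb)/L\ge1/2$. The plateau is reached from anywhere in at most $L+k$ expected steps. From there, any state is reached in at most $L+2k$. Hence $L\le D\le3L$.

**The full bound is large.** Let $\mu$ be feasible for $K$, with total mass $F$ on gates. Some gate has mass at most $F/(kA)$. By invariance, each corridor state has an action of mass at most $F/A$.

Lower the hazards of these $k+1$ pairs to $1/2$. Their gaps for $u_0$ become negative, and they are recurrent under the policy that plays them and rests elsewhere. The new model is therefore confusing. Lowering a hazard from $\lambda$ to $1/2$ has divergence at most $(\lambda/L)\log(2\lambda)$, so

$$1\le\Big(\frac F{kA}\frac aL+k\frac FA\frac bL\Big)\log(2a)=\frac{2Fa}{kAL}\log(2a).$$

The cost of $\mu$ is at least $Fa/4\ge mL/(16\log(2a))$. Since $2a\le(k+1)^4$ and $D\le3L$, the lower bound on $K$ follows.

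**The local bound is small.** Suppose that $M^\dagger$ modifies at most $k$ non-optimal pairs, each with divergence below $1/(2n)$. We show that it is not confusing.

Call the plateau layer $0$ and $c_i$ layer $i$, with indices modulo $k+1$. Some layer $j$ has no modified pair. Let $u=-i$ on layer $j+1+i$, for $0\le i\le k$. At the pit, let $u$ be its plateau value minus $L/2$. We check that $r^\dagger(x)+p^\dagger(x)u-u(s_x)\le1/2$ for every pair.

- Optimal pairs give equality.
- A non-optimal pair of layer $j$ gives at most $1-b/2+k=0$.
- For any other pair, $u\le u(s_x)-1$ on its original support, and $u\le u(s_x)+k$ everywhere. By (7), it leaves that support with probability $\delta\le1/(2n)$. It gives at most $1-(1-\delta)+\delta k\le1/2$.

So $g^*(M^\dagger)\le1/2$. Consequently, every invariant measure with mass at least $2n$ on each non-optimal pair is feasible for $K_k^{\rm pair}$.

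Take the stationary measure of the policy that never rests and otherwise plays uniformly, scaled to give mass $4n$ to each gate. Then $F=4nkA$, and each corridor pair has mass at least $F/(2A)\ge2n$. The cost is at most $F(a+kb)/2\le Fa\le4n^4m$.

**Policy improvement.** Every deterministic policy is unichain, with all plateau states recurrent. If it is not gain optimal, some action is strictly improving for its bias. That action is on the plateau, because every other state offers only identical actions. Switching to it raises the gain. This proves (1). ∎

### 5.2 Example: A nearly optimal cycle

Take a deterministic cycle on $\mathbb Z/n\mathbb Z$ with mean rewards $1/2-\gamma$, where $0<\gamma\le n^{-2}$. Add a loop of mean reward $1/2$ at state $0$. The loop is the only optimal pair. The two deterministic policies differ at one state, so local improvement holds.

An invariant measure gives the same mass $F$ to all cycle pairs, and costs $Fn\gamma$. Raise all cycle rewards above $1/2$ and let them tend to $1/2$. Each divergence tends to at most $4\gamma^2$, so $K\ge1/(4\gamma)$.

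Now let $M^\dagger$ modify at most $k$ cycle pairs, with total divergence $\kappa<n^2\gamma^2/(2k)\le1/n$. Let $\delta_i$ be the positive part of the reward increase at state $i$, and let $\bar\delta$ be the average of the $\delta_i$. By Pinsker's inequality,

$$\sum_i\delta_i\le\sqrt{k\kappa/2}\le n\gamma/2.$$

Define $u$ by $u(i+1)-u(i)=\bar\delta-\delta_i$, so that $\mathrm{sp}(u)\le n\gamma/2$. By (7), every cycle pair satisfies

$$r^\dagger(x)+p^\dagger(x)u-u(s_x)\le\tfrac12-\gamma+\bar\delta+\kappa\,\mathrm{sp}(u)\le\tfrac12.$$

So $M^\dagger$ is not confusing. Hence $F=2k/(n^2\gamma^2)$ is feasible, and $K^{\rm pair}_k\le2k/(n\gamma)\le\frac{8k}nK$. Letting $\gamma\to0$ proves (2). ∎

### 5.3 Example: A leak at the end of a corridor

Let $A=m-2(k+1)\ge m/2$ and $L\ge4(k+1)$. The states are $\top,c_0,\dots,c_{k+1}$, with the following actions.

- Both $\top$ and $c_0$ have a *rest* action, of respective rewards $1$ and $0$. It moves to the other of these two states with probability $1/L$ and otherwise stays.
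- For $0\le i\le k$, there are deterministic *moves* $c_i\to c_{i+1}$ and $c_{i+1}\to c_i$, of reward $0$.
- At $c_{k+1}$, there are $A$ *waiting* loops of reward $0$.

The optimal gain is $1/2$. The function equal to $0$ at $\top$ and $-L/2$ elsewhere is a potential, for which moves and loops have gap $1/2$. The only deterministic gain optimal policy rests at $\top$ and $c_0$, and moves backward elsewhere. Also, $D=L+k+1\le5L/4$.

**The full bound is large.** Modify one waiting loop so that it jumps to $\top$ with probability $2/L$. The divergence is at most $4/L$. The policy that moves forward and then plays this loop has gain

$$\frac L{L+k+1+L/2}>\frac12.$$

So every feasible measure gives mass at least $L/4$ to each loop, and $K\ge AL/8\ge Dm/20$.

**The local bound is small.** Give mass $L$ to each move and mass $2$ to each loop. This measure $\mu$ is invariant and costs $(k+1)L+A$. Let $M^\dagger$ be confusing with $I_\mu(M^\dagger)<1$, and let $\pi\in\mathcal V_\star(k)$.

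The policy $\pi$ moves backward at some $c_j$ with $1\le j\le k+1$. Let $u=-L/2$ on $c_0,\dots,c_j$, and $u=0$ elsewhere. We check that $r^\dagger(x)+p^\dagger(x)u-u(s_x)\le1/2$ for every pair played by $\pi$.

- Rest actions give equality.
- A move played by $\pi$ does not increase $u$ in $M$, and its divergence is below $1/L$. By (7), its new mean reward and its probability of deviating sum to less than $1/L$. It gives at most $(L/2)/L$.
- A loop is played only if $j\le k$, in which case $u$ is maximal at $c_{k+1}$. Its divergence is below $1/2$, and so is its new mean reward.

Thus $\pi$ has gain at most $1/2$ in $M^\dagger$ from every state. So $\mu$ is feasible for $K_k^{\rm pol}$, which gives the upper bound.

**Policy improvement.** Given a deterministic policy that is not gain optimal, take the smallest $i$ such that it differs from the optimal one at $c_i$. Its gain is $0$ on $c_i,\dots,c_{k+1}$, and also at $\top$ if $i=0$. Correcting it at $c_i$ raises the gain there to $1/2$ and lowers it nowhere. This proves (3). ∎

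## 6 Conclusion and future work

The minor, introduced by Boone and Maillard to describe navigation, also governs the information constraints. Its number of states is the number of pairs that a confusing model may need to modify. Below that number, each additional pair reduces the multiplicative error at rate $1/k$, but the additive error only at rate $1/\log(k+1)$. Enlarging the neighborhood of optimal policies does not reduce the order of the additive error.

**Consequences for learners.** On the family of Section 5.1, no consistent learner stays within a fixed multiple of $K_k^{\rm pair}\log T$. On that of Section 5.3, the same holds for $K_k^{\rm pol}\log T$ as $m$ and $D$ grow. In the other direction, Section 4.5 turns any locally feasible measure into a fully feasible one, by rescaling it and adding a multiple of $\bar\mu$.

**Extensions.** We have not optimized the constants. Our approximation inequalities use the freedom to modify pairs separately, and their analogues for structured classes remain open.

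## Appendix A: Inequalities from information theory

Let $P$ and $Q$ be distributions on a finite set, with $\kappa:=\mathrm{KL}(P\|Q)<\infty$.

**Lemma A.1.** *For every positive function $\phi$ and every function $f$,*

$$1-Q\phi\le\kappa-P\log\phi,\tag{A.1}$$

$$Qf-Pf\le\sqrt{2\kappa\mathrm{Var}_P(f)}+\kappa\,\mathrm{sp}(f).\tag{A.2}$$

*Proof.* For (A.1), integrate $\log y\le y-1$ under $P$, with $y=\phi Q/P$.

For (A.2), let $b=\mathrm{sp}(f)$ and $\tau>0$, and take $\phi=1-(f-Pf)/(b+\tau)$ in (A.1). For $|y|\le c<1$, we have $-\log(1-y)\le y+y^2/(2(1-c))$. With $c=b/(b+\tau)$, this gives

$$Qf-Pf\le(b+\tau)\kappa+\frac{\mathrm{Var}_P(f)}{2\tau}.$$

Optimizing in $\tau$ concludes the proof. ∎

**Lemma A.2 (Extrapolation).** *Let $z\ge1$ and $\eta=\frac12e^{-z-1}$. There is a distribution $Q^+$ with $\mathrm{KL}(P\|Q^+)\le6\kappa$ such that, for all $f$,*

$$Qf\le(1-\eta)Q^+f+\eta\big(Pf+\mathrm{sp}(f)\,\kappa/z\big).\tag{A.3}$$

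*Proof.* Work on the support of $Q$. Let $\rho=P/Q$ and $\psi(y)=y\log y-y+1\ge0$, so that $\kappa=Q\psi(\rho)$. Let $H=e^{z+1}$ and $E=\{\rho\le H\}$. Outside $E$ we have $\psi(\rho)\ge z\rho$, so $P(E^c)\le\kappa/z$. On $E$ we have $\eta\rho\le1/2$, so

$$Q^+:=\frac{Q-\eta P\mathbf 1_E}{1-\eta P(E)}$$

is a distribution. The identity $Q=(1-\eta)Q^++\eta\big(P\mathbf 1_E+P(E^c)Q^+\big)$ gives (A.3).

Next, $\log(1-\eta P(E))\le P(E)\log(1-\eta)+P(E^c)$. Using this and then $\log y\le y-1$, we obtain

$$\begin{aligned}\mathrm{KL}(P\|Q^+)-\kappa&\le P(E^c)+Q\Big[\mathbf 1_E\,\rho\log\frac{1-\eta}{1-\eta\rho}\Big]\\&\le\kappa+\frac\eta{1-\eta}\,Q\Big[\mathbf 1_E\Big(\rho-1+\frac{(\rho-1)^2}{1-\eta\rho}\Big)\Big].\end{aligned}$$

Here $Q[\mathbf 1_E(\rho-1)]\le0$, because $Q\rho=1$ and $\rho>1$ outside $E$. Moreover, $\psi''\ge1/H$ on $(0,H]$, so $(\rho-1)^2\le2H\psi(\rho)$ on $E$. The last term is thus at most $8\eta H\kappa=4\kappa$. ∎
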